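# Which Gaussian Processes on one dimension are limits of state-space models?

Claude

*Autonomous unpublished manuscript*

Loper, Blei, Cunningham and Paninski [1] proved that their Latent Exponentially Generated (LEG) models, which allow linear-time inference, uniformly approximate every stationary, continuous, integrable covariance kernel. They conjectured that continuity and integrability could be weakened, and they suggested nonstationary models as an extension.

We replace all three hypotheses by a necessary and sufficient condition. **A bounded covariance kernel on one dimension is a uniform limit of state-space kernels if and only if, at each accuracy, its past–future blocks have uniformly bounded approximate rank.**

- Section 1 fixes notation and states the known results we use.
- Section 2 proves the characterization for time-varying LEG models, with a rank bound that is independent of the number of time points (Theorem 1). The bound is linear, up to a logarithm, in a packing number of the past–future blocks. Linear growth is unavoidable (Theorem 2).
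- Section 3 treats particular classes of kernels. It settles the conjecture of [1] by identifying exactly the limits of the original, time-invariant LEG kernels. It also shows that every bounded scalar covariance which decreases with separation can be approximated, at a rank depending only on the accuracy.
- Section 4 lists what remains open.

## 1 Some known facts

### 1.1 Covariance kernels

Let $T\subset\mathbb R$ be arbitrary, let $x:T\to\mathbb R^n$ be a centered Gaussian Process, and put $K(t,s)=\mathrm{Cov}(x(t),x(s))$. Write $|A|$ for the largest absolute entry of a matrix, and $\|K\|=\sup_{s,t}|K(t,s)|$. The operator norm used in [1] lies between $|A|$ and $n|A|$.

We consider bounded kernels, scaled so that $\|K\|\le1$. An *interval* of $T$ is an order-convex subset. Constants in $O(\cdot)$ are absolute.

### 1.2 Results we will use

**Fact 1** ([1]; Theorem 2 of the supplement). Every continuous integrable stationary covariance kernel is a uniform limit of LEG kernels with no observation noise. Also from [1], finite sums of LEG kernels are LEG kernels, and so is $\Re(e^{-i\mu\tau}bb^*)$ for $\mu\in\mathbb R$, $b\in\mathbb C^n$.

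**Fact 2** (Maurey [2]). A convex combination of vectors in the unit ball of a Hilbert space is within $q^{-1/2}$ of an average of $q$ of them, with repetitions allowed.

**Fact 3** (Johnson–Lindenstrauss [3], with polarization). Given $k$ vectors in a real Hilbert space and $0<\eta<1$, there is a linear map $Q$ into $\mathbb R^d$, with $d=O(\eta^{-2}\log 2k)$, such that $|\langle Qy,Qy'\rangle-\langle y,y'\rangle|\le\eta\|y\|\|y'\|$ for all $y,y'$ among them.

**Fact 4** (Crum [4]). A measurable nonnegative-definite function on $\mathbb R$ is the sum of two nonnegative-definite functions, one continuous and one vanishing almost everywhere. The decomposition is unique, so it extends to matrix-valued $\Sigma$ by polarizing $a^*\Sigma a$.

## 2 Theory of time-varying LEG models

### 2.1 Model definitions

**Definition 1.** Let $\Phi(t,s)$, for $s\le t$ in $T$, be $\ell\times\ell$ matrices of operator norm at most one, with
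$$\Phi(t,t)=I,\qquad \Phi(u,s)=\Phi(u,t)\Phi(t,s)\quad(s\le t\le u).$$
They define a centered Gauss–Markov process $z$ with $\mathrm{Cov}(z(t),z(s))=\Phi(t,s)$. Given $n\times\ell$ matrices $B(t)$, the process $B(t)z(t)$ has covariance
$$C(t,s)=B(t)\Phi(t,s)B(s)^\top\qquad(s\le t).$$
We call $C$ a **time-varying LEG kernel of rank $\ell$**.

The models of [1] have constant $B$ and $\Phi(t,s)=\exp(-\frac{t-s}2(NN^\top+R-R^\top))$. Their observation noise amounts to $n$ further coordinates on which $\Phi(t,s)=0$ for $s<t$. Any linear observation of a centered $\ell$-dimensional Gauss–Markov process fits Definition 1, after whitening the state and padding it with independent noise. Kalman filtering and smoothing handle $m$ noisy observations in time $O(m(\ell+n)^3)$.

Our approximations will come from a small subfamily.

**Definition 2.** A **reset kernel** is a time-varying LEG kernel in which each coordinate of $z$ is constant on the intervals of some partition of $T$. The values on different intervals and in different coordinates are independent standard Gaussians.

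We measure how much a process remembers in two ways.

**Definition 3.** For $c\in T$, the **past–future block** $H_c$ has rows $(t,i)$ with $t\ge c$, columns $(s,j)$ with $s\le c$, and entries $K_{ij}(t,s)$.

- $r(\varepsilon)$ is the least $r$ such that every $H_c$ is entrywise within $\varepsilon$ of a matrix of rank at most $r$.
- $P(\varepsilon)$ is the supremum over $c$ of the number of rows, or of columns, of $H_c$ that can be pairwise more than $\varepsilon$ apart in the supremum norm.

Either may be infinite.

### 2.2 First properties

**Lemma 1.** *If a time-varying LEG kernel of rank $\ell$ is within $\varepsilon$ of $K$, then $r(\varepsilon)\le\ell$. Moreover, for all $\varepsilon,\gamma>0$,*
$$r(\varepsilon)\le P(\varepsilon),\qquad P(2\varepsilon+\gamma)\le\bigl(1+2(1+\varepsilon)/\gamma\bigr)^{r(\varepsilon)}.$$

*Proof.* For $s\le c\le t$ we have $C(t,s)=[B(t)\Phi(t,c)][\Phi(c,s)B(s)^\top]$, which gives the first claim. Replacing each row of $H_c$ by a nearest member of a maximal $\varepsilon$-separated set gives the second.

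For the third, the rows of an approximating matrix lie in a ball of radius $1+\varepsilon$ in a normed space of dimension at most $r(\varepsilon)$. Rows of $H_c$ more than $2\varepsilon+\gamma$ apart have approximants more than $\gamma$ apart. Compare volumes, and argue likewise for columns. □

### 2.3 Connections to earlier work

The approximation results closest to Fact 1 concern stationary kernels. Karvonen and Särkkä [5] study spectral approximations, and Dowling, Sokół and Park [6] prove density in $L^2$. Paltorp et al. [7] describe the semiseparable structure of kernels, including nonstationary ones, that come exactly from a state-space model.

For exact realization, the correspondence between state dimension and the ranks of past–future blocks is classical. Dewilde and van der Veen [8] also solve the approximation problem when the blocks are measured in operator norm. That theory does not give a converse to Lemma 1. A block with small entries can have arbitrarily many large singular values, and the reduced model need not be a covariance.

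Other matrix results depend on the number $m$ of time points. Amsel et al. [9] obtain hierarchical approximations in Frobenius norm, with a factor growing logarithmically in $m$. Fact 3 gives entrywise error $\varepsilon$ at rank $O(\varepsilon^{-2}\log m)$; see Udell and Townsend [10].

Our proof borrows several ideas. The bounded-depth hierarchy of Lemma 2 is inspired by Simon's factorization forests [11]. Nešetřil et al. [12] used these for graphs of bounded linear rankwidth, a finite-valued relative of our problem. Sums of independent blocks on nested partitions appear in Katzfuss's multi-resolution approximation [13]. Averaging over offsets is the shifting technique of Hochbaum and Maass [14]. Bounding increments by the growth of a squared norm is the usual energy argument from regularity lemmas.

### 2.4 Flexibility on a finite set of times

In this subsection $n=1$ and $T=\{1,\dots,m\}$, with $m\ge2$ (one point is trivial). We regard $x_t=x(t)$ as a vector in the unit ball of $L^2$. Fix $0<\eta\le\varepsilon<1$ and an integer $P\ge P(\varepsilon)$. Put
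$$\delta=\frac{\eta}{80P},\quad M=\lceil1/\eta\rceil,\quad D=P+1,\quad J=DM+1,\quad q=\lceil\delta^{-2}\rceil .$$
Then $J\le5P/\eta$, so $16J\delta\le1$.

There are two difficulties. Approximations of different blocks must be made consistent without their errors accumulating, and the result must be a covariance. We begin with consistency. Call $w\in T$ a **witness** for a pair $s<t$ if
$$|K(w,u)-K(s,u)|\le\varepsilon\quad\text{for all }u\ge t.$$

**Lemma 2 (Hierarchies).** *For each residue $h$ modulo $M$ there are interval partitions $\Pi_1,\dots,\Pi_D$ of $T$, each refining the previous one, and sets $S_{k,I}\subset T$ of size at most $(M+1)^2P$ for $I\in\Pi_k$, with the following property. For each pair $s<t$ and all but at most one $h$, there are $k$ and $I\in\Pi_k$ such that $s,t\in I$ and $S_{k,I}$ contains a witness for the pair.*

*Proof.*

1. *Selecting cuts.* The cut $c\in\{1,\dots,m-1\}$ lies between $c$ and $c+1$. Put $d_b(s,s')=\max_{u>b}|K(s,u)-K(s',u)|$, which is nonincreasing in $b$. For cuts $a\le b$, let $p(a,b)$ be the largest size of a subset of $\{1,\dots,a\}$ whose pairwise $d_b$-distances exceed $\varepsilon$. Then $1\le p(a,b)\le P$.

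   Let $\mathcal C_D$ contain all cuts. For $k=D-1,\dots,1$, define $\mathcal C_k\subset\mathcal C_{k+1}$ as follows. Its first member is $1$. The successor $c^+$ of a member $c$ is the least $c'\in\mathcal C_{k+1}$ with
   $$c'>c,\qquad c'\equiv c+1\pmod M,\qquad p(c,c')<k.$$
   If none exists, put $c^+=\infty$ and stop. For every $k\le D$, consecutive members $c<c'$ of $\mathcal C_k$ have consecutive residues and satisfy $p(c,c')<k$. In particular $\mathcal C_1=\{1\}$.

2. *One set of witnesses serves many cuts.* Fix $k<D$ and $c\in\mathcal C_k$. Consider all pairs $c_1<c_2$ of consecutive members of $\mathcal C_{k+1}$ with $c\le c_1<c^+$. Each has $p(c_1,c_2)\le k$ and $c_2\le c^+$. We construct a set $W_k(c)$ of at most $(M+1)P$ points such that, for each such pair, every $s\le c_1$ is within $d_{c_2}$-distance $\varepsilon$ of $W_k(c)$.

   The pairs with $p(c,c_2)\ge k$ form an initial run. If it is nonempty, let $b$ be its last $c_2$, and take $k$ points of $\{1,\dots,c\}$ that are separated for $d_b$. For any pair in the run, these points lie in $\{1,\dots,c_1\}$ and are separated for $d_{c_2}$. Since $p(c_1,c_2)\le k$, they form a maximal separated set. They therefore serve the whole run.

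   The remaining values of $c_2$ are consecutive in $\mathcal C_{k+1}$ and satisfy $p(c,c_2)<k$. There are at most $M$ of them. Otherwise one of the first $M$ would have residue $c+1$ and be less than $c^+$, contradicting the choice of $c^+$. For each remaining pair, add a maximal $d_{c_2}$-separated subset of $\{1,\dots,c_1\}$.

3. *The partitions.* Obtain $\Pi_k$ by cutting at the members of $\mathcal C_k$ congruent to $h$. An interval $I\in\Pi_k$ contains at most $M$ of the integers in $\mathcal C_k$. It thus meets at most $M+1$ of the ranges $[c,c^+)$. For $k<D$, let $S_{k,I}$ be the union of the corresponding sets $W_k(c)$. Intervals of $\Pi_D$ have at most $M$ points, and we put $S_{D,I}=I$.

4. *Finding the witness.* Given $s<t$, let $k$ be the largest index for which $[s,t-1]$ contains at most one member of $\mathcal C_k$. For all but at most one $h$, both points lie in the same $I\in\Pi_k$. If $k=D$, then $s$ itself is a witness. Otherwise $[s,t-1]$ contains consecutive members $c_1<c_2$ of $\mathcal C_{k+1}$. As $c_1\in I$, step 2 gives $w\in S_{k,I}$ with $d_{c_2}(s,w)\le\varepsilon$. Since $t>c_2$, this is a witness. □

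To obtain a covariance, we will split each $x_t$ into nearly orthogonal increments. These are built from the following averages.

**Lemma 3 (Averages of later points).** *For every nonempty $A\subset T$ there is a map $\xi:A\to L^2$ such that:*

1. *$\xi(t)$ is an average of $q$ vectors $x_u$ with $u\in A$ and $u\ge t$;*
2. *$\langle x_t-\xi(t),\xi(t)\rangle\ge-6\delta$;*
3. *at most $q+1$ different averages occur.*

We say that $\xi$ *uses* the indices $u$ in these averages. There are at most $q(q+1)$ of them.

*Proof.* Let $y_t$ be the point of least norm in the convex hull of $\{x_u:u\in A,\ u\ge t\}$. Every $y$ in that hull satisfies $\langle y-y_t,y_t\rangle\ge0$, and hence $\|y-y_t\|^2\le\|y\|^2-\|y_t\|^2$.

Group the points of $A$ by the value of $\lfloor\|y_t\|^2/\delta^2\rfloor$, giving at most $q+1$ groups. If $t^*$ is the last point in the group of $t$, then $\|y_{t^*}-y_t\|\le\delta$. Approximate $y_{t^*}$ within $\delta$ by Fact 2, and use this average as $\xi$ on the whole group. Then $\|\xi(t)-y_t\|\le2\delta$. Since $\langle x_t,y_t\rangle\ge\|y_t\|^2$ and all these vectors lie in the unit ball, $\langle x_t,\xi(t)\rangle-\|\xi(t)\|^2\ge-2\delta-4\delta$. □

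**Proposition 1.** *If $P'\ge P(\delta)$, there is a reset kernel $C$ of rank $O(\eta^{-5}P\log(P'/\delta))$ with $\|K-C\|\le2\varepsilon+10\eta$.*

*Proof.* In steps 1–5, fix $h$ and its partitions from Lemma 2. Let $\Pi_{D+1}$ consist of singletons, with $S_{D+1,I}=\emptyset$. Put $k(j)=\lceil j/M\rceil$ for $1\le j\le J$.

1. *Successive approximations.* Start with $\mathcal G_0=\{T\}$ and $\xi_0=0$. For $j=1,\dots,J$, form an interval partition $\mathcal G_j$ from the common refinement of $\mathcal G_{j-1}$ and $\Pi_{k(j)}$ by cutting on both sides of

   - every point used by $\xi_{j-1}$, and
   - every point of $I\cap S_{k(j),I}$, for $I\in\Pi_{k(j)}$.

   Split each $G\in\mathcal G_j$ into at most $P'^2$ classes so that members $u,u'$ of one class satisfy
   $$|K(u,f)-K(u',f)|\le2\delta\qquad\text{for all }f\notin G.\tag{1}$$
   To do so, assign each point to a member of a $\delta$-net of $G$ as seen from the left of $G$, and to a member of a $\delta$-net as seen from the right. Maximal separated sets give such nets, each of size at most $P'$.

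   Define $\xi_j$ by applying Lemma 3 to each class. On a singleton interval $\xi_j(t)=x_t$. In particular $\xi_J(t)=x_t$ for all $t$.

2. *Near-orthogonality.* For $0\le i<j\le J$ and all $s,t$,
   $$|\langle x_s-\xi_j(s),\xi_i(t)\rangle|\le2\delta.\tag{2}$$
   Indeed, the points used by $\xi_i$ are singletons of $\mathcal G_j$. If $s$ is a singleton, the left side vanishes. Otherwise those points lie outside the interval of $s$, and (1) applies.

   By (2) and Lemma 3, $\langle\xi_j(t)-\xi_i(t),\xi_i(t)\rangle\ge-8\delta$. Hence
   $$\|\xi_j(t)-\xi_i(t)\|^2\le\|\xi_j(t)\|^2-\|\xi_i(t)\|^2+16\delta.$$
   Summing along any sequence $0=i_0<i_1<\dots\le J$ gives
   $$\sum_k\|\xi_{i_k}(t)-\xi_{i_{k-1}}(t)\|^2\le1+16J\delta\le2.\tag{3}$$

3. *Candidate kernels.* For an offset $v\in\{1,\dots,M\}$, put $j_0=0$, $j_k=(k-1)M+v$ for $1\le k\le D$, and $j_{D+1}=J$. Then $k(j_k)=k$ and $1\le j_k-j_{k-1}\le M$. For $1\le k\le D+1$ define
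   $$\Delta_k(t)=\xi_{j_k}(t)-\xi_{j_{k-1}}(t),$$
   and let $\mathcal V_k$ be the common refinement of $\Pi_k$ and $\mathcal G_{j_{k-1}}$. These partitions are nested. Let $\lambda=\lambda(s,t)$ be the number of them in which $s$ and $t$ share an interval, and set
   $$K_{h,v}(s,t)=\sum_{k=1}^{\lambda}\langle\Delta_k(s),\Delta_k(t)\rangle.$$
   This is a sum of block-diagonal Gram matrices, so it is a covariance. By (3), $\|K_{h,v}\|\le2$.

4. *Controlling the cross terms.* Fix $s\le t$. Write $a_j=\xi_j(s)$, $b_j=\xi_j(t)$, $\alpha_j=\|a_j-a_{j-1}\|$ and $\beta_j=\|b_j-b_{j-1}\|$. For $1\le i<j\le J$,
   $$\langle a_j-a_i,b_i\rangle=\langle a_j-a_{i+1},b_i\rangle+\langle a_{i+1}-a_i,b_{i-1}\rangle+\langle a_{i+1}-a_i,b_i-b_{i-1}\rangle.$$
   By (2), each of the first two terms has absolute value at most $4\delta$. Thus
   $$|\langle a_j-a_i,b_i\rangle|\le8\delta+\alpha_{i+1}\beta_i,\tag{4}$$
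   and the same holds with $s$ and $t$ exchanged. Summation by parts gives
   $$\begin{aligned}\langle x_s,b_{j_\lambda}\rangle-K_{h,v}(s,t)={}&\langle a_J-a_{j_\lambda},b_{j_\lambda}\rangle\\&+\sum_{k=1}^{\lambda-1}\bigl(\langle a_{j_{k+1}}-a_{j_k},b_{j_k}\rangle+\langle a_{j_k},b_{j_{k+1}}-b_{j_k}\rangle\bigr).\end{aligned}$$
   The first term on the right vanishes when $\lambda\in\{0,D+1\}$. By (4), the right side has absolute value at most $16D\delta+E_v$, where
   $$E_v=\sum_{k=1}^D(\alpha_{j_k+1}\beta_{j_k}+\beta_{j_k+1}\alpha_{j_k}).$$
   As $k$ and $v$ vary, $j_k$ takes each value in $\{1,\dots,DM\}$ once. Cauchy–Schwarz and (3) therefore give $\sum_vE_v\le4$.

5. *Comparing with $K$.* If $s=t$, then $\lambda=D+1$ and $\langle x_s,b_{j_\lambda}\rangle=K(s,t)$. Now let $s<t$, and suppose $h$ is not the exceptional residue for this pair. We claim that
   $$|\langle x_s,b_{j_\lambda}\rangle-K(s,t)|\le2\varepsilon+2\delta.\tag{5}$$
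   Take $k$, $I$ and a witness $w\in S_{k,I}$ from Lemma 2. Let $G\in\mathcal G_{j_\lambda}$ contain $t$.

   - Suppose $\lambda\ge k$, so that $G\subset I$. If $G=\{t\}$, the error is zero. Otherwise $w\notin G$, because $w$ either lies outside $I$ or has been made a singleton. Every $u$ in the average $b_{j_\lambda}$ satisfies $u\ge t$ and belongs to the class of $t$. Passing from $K(s,u)$ to $K(w,u)$, then to $K(w,t)$, and then to $K(s,t)$ costs at most $\varepsilon+2\delta+\varepsilon$.
   - Suppose $\lambda<k$. Then $s,t$ share an interval of $\Pi_{\lambda+1}$ but not of $\mathcal V_{\lambda+1}$. Hence $s\notin G$, which also forces $\lambda\ge1$. Now (1) bounds the error by $2\delta$.

6. *Averaging.* Let $\bar K=M^{-2}\sum_{h,v}K_{h,v}$. For a given pair, the exceptional residue has weight $1/M$ and error at most $3$. Steps 4 and 5 give
   $$\|K-\bar K\|\le2\varepsilon+2\delta+16D\delta+\frac4M+\frac3M\le2\varepsilon+8\eta.$$

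7. *Reducing the dimension.* In forming $\mathcal G_j$, the intersection of an interval of $\mathcal G_{j-1}$ with an interval of $\Pi_{k(j)}$ is cut into at most
   $$Z=2q(q+1)P'^2+2(M+1)^2P+1$$
   pieces. Here $\log Z=O(\log(P'/\delta))$.

   An interval $V\in\mathcal V_k$ lies in one interval of $\mathcal G_{j_{k-1}}$ and in one interval of each of $\Pi_1,\dots,\Pi_k$. It therefore meets at most $Z^M$ intervals of $\mathcal G_{j_k}$. Each $\xi_j$ takes at most $(q+1)P'^2\le Z$ values on an interval of $\mathcal G_j$. So $\Delta_k$ takes at most $Z^{M+2}$ values on $V$.

   Apply Fact 3 to these values, obtaining maps $Q_{h,v,k,V}$ into $\mathbb R^d$ with $d=O(\eta^{-3}\log(P'/\delta))$. Let $g_{h,v,k,V}$ be independent standard Gaussian vectors in $\mathbb R^d$, and define
   $$\tilde x(t)=\frac1M\sum_{h,v,k}\langle Q_{h,v,k,V}\Delta_k(t),\,g_{h,v,k,V}\rangle.$$
   In each summand, $\Delta_k$ and $\mathcal V_k$ are those belonging to $(h,v)$, and $V\in\mathcal V_k$ contains $t$.

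   The covariance $C$ of $\tilde x$ is a reset kernel of rank $M^2(D+1)d=O(\eta^{-5}P\log(P'/\delta))$. Fact 3, Cauchy–Schwarz and (3) give $\|C-\bar K\|\le2\eta$. □

At the price of a larger rank, no information at the finer scale $\delta$ is needed.

**Proposition 2.** *The error $2\varepsilon+10\eta$ is also attained by a reset kernel whose rank is bounded in terms of $P$ and $\eta$ alone.*

*Proof.* For $G\in\mathcal G_j$, let $F(G)$ consist of

- the points of $S_{k,I}$, for $k\le k(j)$ and $G\subset I\in\Pi_k$, and
- the points used by $\xi_i$ on the interval of $\Pi_{k(i)}$ containing $G$, for $1\le i<j$.

Replace (1) by the bound $2\delta$ for $f\in F(G)$ and the bound $2\varepsilon$ for all $f\notin G$. This requires at most $P^2\lceil1/\delta\rceil^{|F(G)|}$ classes.

Inequality (2) is trivial for $i=0$ and still holds when $s,t$ share an interval of $\Pi_{k(i)}$. These are the only cases used in (3) and step 4. The first case of step 5 is unchanged. The second now has error at most $2\varepsilon$, so (5) survives.

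By induction on $j\le J$, counting pieces as in step 7, three quantities are bounded in terms of $P$ and $\eta$: the number of $\mathcal G_j$-intervals inside one interval of $\Pi_{k(j)}$, the size of $F(G)$, and the number of classes of $G$. Step 7 then applies with $Z$ depending only on $P$ and $\eta$. □

### 2.5 Flexibility of time-varying LEG kernels

**Theorem 1 (Main theorem).** *Let $T\subset\mathbb R$, and let $K$ be any $n\times n$ covariance kernel on $T$ with $\|K\|\le1$.*

1. *The following are equivalent: $K$ is a uniform limit of time-varying LEG kernels; $K$ is a uniform limit of reset kernels; $r(\varepsilon)<\infty$ for all $\varepsilon>0$; $P(\varepsilon)<\infty$ for all $\varepsilon>0$.*
2. *In that case, let $0<\eta\le\varepsilon<1$ and $\delta=\eta/(80P(\varepsilon))$. There is a reset kernel $C$ with $\|K-C\|\le2\varepsilon+10\eta$ and rank*
$$O\!\left(n\,\eta^{-5}\,P(\varepsilon)\,\log\frac{P(\delta)}{\delta}\right).$$
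3. *For every $K$, with $\rho=\inf\{\varepsilon>0:r(\varepsilon)<\infty\}$,*
$$\rho\le\inf_C\|K-C\|\le4\rho,$$
*where $C$ ranges over all time-varying LEG kernels.*

*Proof.* We first extend Propositions 1 and 2 to all $n$ and $T$.

*Vector values.* For finite $T_0\subset T$, order $T_0\times\{1,\dots,n\}$ lexicographically and view $K$ as a scalar kernel there. Its past–future blocks are submatrices of those of $K$, so its packing numbers are no larger. Take a scalar reset model of rank $\ell$ from either proposition.

Each Gaussian variable in this model is assigned to an interval of times, and each time lies in at most $n\ell$ of these intervals. Greedy coloring from left to right splits them into $n\ell$ families of disjoint intervals. Complete each family to a partition by adding singletons with zero coefficients. This gives a reset model on $T_0$ of rank $n\ell$, with a bound independent of $T_0$.

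*Infinitely many times.* A reset model of fixed rank is specified by the matrices $B(t)$ and by one equivalence relation with convex classes for each coordinate. The error bound on the diagonal confines the entries of $B(t)$ to $[-4,4]$. The data therefore lie in a product of compact intervals and two-point sets.

Each requirement (equivalence, convexity, or an error bound) is closed and involves at most three times. Any finite collection of requirements can be met, by the finite case. Tychonoff's theorem gives a model meeting all of them.

The extended Proposition 1 is the bound in part 2, and together with Lemma 1 it proves part 1. Lemma 1 also gives the lower bound in part 3. For the upper bound, the zero kernel suffices if $\rho\ge1/2$. Otherwise Lemma 1 gives $P(\varepsilon)<\infty$ for every $\varepsilon\in(2\rho,1)$. Apply the extended Proposition 2, and let $\eta\downarrow0$ and $\varepsilon\downarrow2\rho$. □

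### 2.6 How large must the rank be?

One might hope to replace the packing number in part 2 by a polynomial in the approximate rank. This is impossible.

**Theorem 2.** *For every $L\ge1$ there is a scalar covariance kernel with $\|K\|=1$ such that, for all $0<\varepsilon<1$,*
$$P(\varepsilon)\le L+1,\qquad r(\varepsilon)=O(\varepsilon^{-2}\log2L),$$
*and every time-varying LEG kernel with $\|K-C\|<1/2$ has rank at least $L$.*

For these kernels, Theorem 1 with $\varepsilon=\eta=1/25$ gives rank $O(L\log2L)$. At fixed accuracy, its dependence on the packing numbers is thus optimal up to the logarithm.

*Proof.* Call $[0,1]$ the bracket of depth one. In the interior of every bracket of depth $k<L$, place infinitely many brackets $[s_i,t_i]$ of depth $k+1$, with $s_1<t_1<s_2<t_2<\cdots$. Let $T$ be the set of endpoints. Give each bracket an independent standard Gaussian, and let $x$ equal that variable at both its endpoints.

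Only brackets containing $c$ contribute nonzero entries to $H_c$, and there are at most $L$ of them. Hence $P(\varepsilon)\le L+1$. Applying Fact 3 to their variables gives the bound on $r$.

Suppose $\|K-C\|=e<1/2$. Then $\|B(t)\|^2\le3/2$ for all $t$, and $\Phi(1,0)\ne0$. It suffices to show that every bracket $[s,t]$ of depth less than $L$ has a child with
$$\operatorname{rank}\Phi(t_j,s_j)>\operatorname{rank}\Phi(t,s).$$

Suppose not. The rank of $\Phi$ cannot increase when its interval is enlarged. So for all $i\le j$, the matrix $A=\Phi(t_j,s_i)$ has the same rank as $\Phi(t,s)=XAY$, where $X=\Phi(t,t_j)$ and $Y=\Phi(s_i,s)$. Consequently
$$A=AY(XAY)^{+}XA,$$
where $^+$ denotes the pseudoinverse. Indeed, $XA$ and $XAY$ have the same range, so the two sides agree after multiplication by $X$, and $X$ is injective on the range of $A$.

It follows that, for $i\le j$,
$$C(t_j,s_i)=\bigl[B(t_j)\Phi(t_j,s)\bigr]\,w_i,\qquad w_i=\Phi(t,s)^+\Phi(t,s_i)B(s_i)^\top.$$
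Both factors are bounded sequences. There are therefore $i<j$ with $w_i-w_j$, and hence $C(t_j,s_j)-C(t_j,s_i)$, arbitrarily small. But this difference is at least $1-2e>0$. □

## 3 Particular classes of kernels

### 3.1 Stationary kernels

For measurable stationary kernels, time-varying parameters do not enlarge the class of limits. The argument is close to Fréchet's theory of asymptotically almost periodic functions, and it uses Wiener's mean-square computation for atomless measures.

**Theorem 3.** *For any stationary covariance kernel $\Sigma:\mathbb R\to\mathbb R^{n\times n}$, the following are equivalent.*

1. *$\Sigma$ is a limit, uniformly on $\tau>0$, of the time-invariant LEG kernels of [1].*
2. *$\Sigma$ is measurable and $P(\varepsilon)<\infty$ for all $\varepsilon>0$.*
3. *There is a decomposition*
$$\Sigma(\tau)=\Sigma_0(\tau)+\sum_k\Re(e^{-i\mu_k\tau}b_kb_k^*)+\mathbf 1_{\tau=0}\Lambda\Lambda^\top,$$
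*where $\sum_k\|b_k\|^2<\infty$ and $\Sigma_0$ is a continuous covariance kernel tending to zero at infinity.*

*When these hold, the approximation can be made uniform on all of $\mathbb R$.*

*Proof.* *3 implies 1.* The kernels $\Sigma_0(\tau)e^{-|\tau|/S}$ are continuous integrable covariances, and they converge uniformly to $\Sigma_0$ as $S\to\infty$. Truncate the series, apply Fact 1, and add the observation noise $\Lambda$.

*1 implies 2.* The limit is continuous away from zero, hence measurable. Lag zero affects only $n$ rows of each $H_c$, so $r(\varepsilon)$ is always finite. Apply Lemma 1.

*2 implies 3.* The entries of $H_0$ are those of $\Sigma(t+\sigma)$, for $t,\sigma\ge0$. By Fact 4, write $\Sigma=\Sigma'+\Sigma''$, with $\Sigma'$ continuous and $\Sigma''=0$ almost everywhere.

Suppose an entry of $\Sigma''(\tau_0)$ has absolute value $2\gamma>0$, for some $\tau_0>0$. We can choose arbitrarily many $\sigma_i\in(0,\tau_0)$ such that, for $i\ne j$,
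$$\Sigma''(\tau_0+\sigma_i-\sigma_j)=0,\qquad|\Sigma'(\tau_0+\sigma_i-\sigma_j)-\Sigma'(\tau_0)|<\gamma.$$
Almost every choice in a short enough interval works. The corresponding columns of $H_0$ differ by more than $\gamma$ at $t=\tau_0-\sigma_j$, contradicting $P(\gamma)<\infty$. Hence $\Sigma''=\mathbf 1_{\tau=0}\Lambda\Lambda^\top$ for some $\Lambda$.

Split the spectral measure of $\Sigma'$ into its atomic and atomless parts. Both give real kernels. Diagonalizing the atoms yields the series in part 3. Call the atomless contribution $\Sigma_0$. The kernel $\Sigma-\Sigma_0$ is a uniform limit of LEG kernels. Subadditivity of rank and Lemma 1 therefore show that $\Sigma_0$ has finite packing numbers $P_0(\gamma)$.

Suppose an entry $g$ of $\Sigma_0$ satisfies $|g(\tau)|\ge4\gamma>0$ for arbitrarily large $\tau$. Fix $S>0$. Cover $[0,S]$ by at most $P_0(\gamma)$ closed balls of radius $\gamma$ for the continuous pseudometric $\sup_{t\ge0}|g(t+\sigma)-g(t+\sigma')|$. One of them, $E\subset[0,S]$, has measure at least $S/P_0(\gamma)$.

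Choose $\sigma_0\in E$ and $t\ge0$ with $|g(t+\sigma_0)|\ge4\gamma$. Then $|g(t+\sigma)|\ge2\gamma$ for all $\sigma\in E$. Writing $g$ as the Fourier transform of a finite atomless complex measure $\nu$, we get
$$\frac{4\gamma^2}{P_0(\gamma)}\le\frac1S\int_t^{t+S}|g|^2\le\iint\min\Bigl(1,\frac2{S|\omega-\omega'|}\Bigr)\,d|\nu|(\omega)\,d|\nu|(\omega').$$
The right side tends to zero as $S\to\infty$, by dominated convergence. This contradiction shows that $\Sigma_0$ tends to zero. □

Integrability therefore cannot simply be deleted from Fact 1. The analytic kernel $\prod_{k\ge1}\cos(\tau/3^k)$ has the atomless Cantor measure as its spectrum, yet its absolute value is the same nonzero number at every $\tau=3^j\pi$, $j\ge0$. It is not a uniform limit of state-space kernels, even time-varying ones.

### 3.2 Nonstationary kernels

**Corollary 1.** *Let $\|K\|\le1$.*

1. *If $K$ is uniformly continuous on $\mathbb R^2$ and $\sup_{|t-s|\ge a}|K(t,s)|\to0$ as $a\to\infty$, then $K$ is a uniform limit of reset kernels.*
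2. *Suppose $n=1$ and $K(s,u)\le\min\{K(s,t),K(t,u)\}$ whenever $s\le t\le u$. Then, for $0<\varepsilon<1$, $K$ is within $\varepsilon$ of a reset kernel of rank $\exp(O(1/\varepsilon))$. No continuity or decay is required.*

*Proof.* For part 1, choose $a$ so that rows and columns of $H_c$ at distance at least $a$ from $c$ have norm at most $\varepsilon/2$. Uniform continuity covers the others by a number of sets of diameter at most $\varepsilon$ that is independent of $c$. Hence $P(\varepsilon)<\infty$.

For part 2, let $s_1<\dots<s_p\le c$ index $\varepsilon$-separated columns. By monotonicity there are $u_i\ge c$ with $K(s_{i+1},u_i)>K(s_i,u_i)+\varepsilon$. For some $\theta$, there are $m\ge\varepsilon(p-1)/5$ indices with $K(s_i,u_i)\in[\theta-\varepsilon/2,\theta]$. Keep these and renumber them.

Now $K(s_j,u_i)\le\theta$ for $j\le i$, and $K(s_j,u_i)\ge\theta+\varepsilon/2$ for $j>i$. Pairing $(i,j)$ with $(j,i)$ gives the first inequality in
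$$\frac\varepsilon2\,m(\log m-1)\le\sum_{i\ne j}\frac{\langle x(s_j),x(u_i)\rangle}{j-i}\le\pi m.$$
The second is Hilbert's inequality, applied coordinatewise: the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Thus $p\le\exp(O(1/\varepsilon))$. Reversing time gives the same bound for rows. Apply Theorem 1 with both accuracy parameters equal to $\varepsilon/12$. □

For continuous kernels, the models can be generated by the differential equation of [1].

**Corollary 2.** *Let $K$ be continuous on $\mathbb R^2$ and satisfy the equivalent conditions of Theorem 1. At twice the rank in that theorem, and with arbitrarily small additional error, the approximation can be taken to be $B(t)z(t)$ with*
$$dz=-\tfrac12N(t)N(t)^\top z\,dt+N(t)\,dw,$$
*where $B$ and $N$ are piecewise constant and $N$ is diagonal.*

*Proof.* Fix $\gamma>0$. By mean-square continuity, there is a locally finite grid such that rounding both arguments down to it changes $K$ by at most $\gamma$. Restrict the model of Theorem 1 to the grid, and extend it constantly over the cells.

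Replace each coordinate by two, used on alternate intervals of its partition. The active coordinate has no diffusion. The idle one has a zero column in $B$, and enough diffusion that its correlation across the idle interval is at most $\gamma$. Rows of $B$ have norm at most $4$, so by Cauchy–Schwarz this changes the covariance by at most $16\gamma$. □

## 4 Extensions

Several questions are not answered here.

- We do not know whether the logarithm in Theorem 1 is necessary. We have not optimized the power $\eta^{-5}$ or the constant $4$.
- Theorem 2 is a worst-case statement. For an individual kernel, Lemma 1 only forces a rank logarithmic in the packing number, and a finer invariant may determine it more closely.
- Like Fact 1, our results assert existence. They do not provide a method for learning the model from data, and entrywise accuracy alone does not control the likelihood of an arbitrarily large sample.
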